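# Primal-dual mirror descent with separate oracle complexities for constrained stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex stochastic optimization with functional inequality constraints, where the objective and each constraint have their own subgradient bound $M_l$ and their own accuracy $\varepsilon_l$. Put $K_l=(M_lR/\varepsilon_l)^2$, where $R$ is the size of the domain. Switching mirror descent evaluates the constraints at every iteration, so each of them is queried of order $\max_lK_l$ times. We propose a variant that evaluates constraint $l$ only $O(K_l)$ times and, at confidence $1-\sigma$, uses $O(K_l\ln(1/\sigma))$ stochastic subgradients of function $l$. These bounds do not depend, even logarithmically, on the other accuracies, the number of constraints or the size of the dual solution. They hold for any prox-structure and need only second moments. The method also recovers dual variables with the same accuracy in the duality gap. Matching lower bounds show that the number of calls is optimal for every function simultaneously. For problems with a huge number of constraints, a second variant reduces the evaluations of constraint $l$ outside its own steps to $K_l^{1/3}$ times a logarithmic factor.

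**Keywords:** mirror descent, stochastic convex optimization, constrained optimization, separation of oracle complexities, large deviation probabilities.

## 1. Introduction

By the theory of [1], minimizing one nonsmooth convex function takes of order $(MR/\varepsilon)^2$ oracle calls, and mirror descent attains this bound. Functional constraints can be handled by the switching rule of [2]: step along a violated constraint if there is one, and along the objective otherwise. Bayandina, Gasnikov, Gasnikova and Matsievsky [3] proved that, for almost surely bounded stochastic subgradients and accuracies tied by $\varepsilon_f/M_f=\varepsilon_g/M_g$, this rule needs $O\big((M_g\bar R/\varepsilon_g)^2\ln(1/\sigma)\big)$ iterations. Here $\bar R^2$ is the Bregman diameter of the domain. In the deterministic case they also recovered dual variables. Adaptive versions followed in [4], and a stochastic primal-dual version in [5].

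All these methods evaluate the constraints at every iteration. If the objective is very noisy or is needed to high accuracy, then even a constraint with a loose tolerance is evaluated a very large number of times. In this paper we remove that coupling. We show that each function need be queried only as often as if it were the only function in the problem. The main tool is a form of mirror descent whose regret bound pays for the movement of the iterates on all distance scales at once.

Section 2 describes the method and proves the main theorem. Section 3 establishes primal-duality in the stochastic case, and Section 4 gives the lower bounds. Section 5 treats a huge number of constraints. Section 6 compares the results with earlier work and gives examples.

## 2. Mirror descent with separate oracle complexities

Consider the problem
$$f(x)\to\min,\qquad g_l(x)\le0,\quad l=1,\dots,m,\qquad x\in Q. \tag{1}$$
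The set $Q\subset\mathbb R^n$ is convex and compact, the functions are convex, and the problem is feasible. Let $x_*$ be a solution, $f_*=f(x_*)$ and $g_0=f$. Given $\sigma\in(0,1/4]$, we seek $\bar x\in Q$ such that, with probability at least $1-\sigma$,
$$f(\bar x)-f_*\le\varepsilon_0,\qquad g_l(\bar x)\le\varepsilon_l,\quad l=1,\dots,m. \tag{2}$$

Let $d$ be a continuous prox-function, 1-strongly convex on $Q$ in a norm $\|\cdot\|$, with $\min_Qd=d(x^1)=0$ and $\max_Qd\le R^2$. Then $\|x-x^1\|\le\sqrt2R$ on $Q$, and the diameter of $Q$ is less than $3R$. Put
$$d^*(s)=\max_{x\in Q}\{\langle s,x\rangle-d(x)\},$$
and let $\pi(s)$ be the maximizer. Strong convexity gives
$$d^*(s)\ge\langle s,x\rangle-d(x)+\tfrac12\|x-\pi(s)\|^2,\qquad x\in Q. \tag{3}$$
Taking $x=\pi(s+v)$ in (3) gives
$$d^*(s+v)\le d^*(s)+\langle v,\pi(s)\rangle+\tfrac12\|v\|_*^2. \tag{4}$$

We may request the value of a constraint at any point of $Q$. Values of $f$ are not used. We may also request a stochastic subgradient of any $g_l$, $l=0,\dots,m$, with fresh randomness $\xi$, where
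$$E\,\nabla_xg_l(x,\xi)=\nabla g_l(x)\in\partial g_l(x),\qquad E\,\|\nabla_xg_l(x,\xi)\|_*^2\le M_l^2. \tag{5}$$
Assume $\varepsilon_l\le M_lR$ and define
$$K_l=\frac{M_l^2R^2}{\varepsilon_l^2},\qquad \beta_l=\begin{cases}1,&\text{if the subgradients of }g_l\text{ are exact},\\ \ln(1/\sigma),&\text{otherwise.}\end{cases}$$
Dividing $g_l$ and $\varepsilon_l$ by $M_l$ does not change $K_l$. In the methods and proofs we therefore take $M_l=1$, so that every $g_l$ is 1-Lipschitz and $\varepsilon_l\le R$.

**State.** The method has $J$ *clocks*, with radii $\rho_j=2^{-j}R$, $j=1,\dots,J$. Clock $j$ has a counter $T_j$. The method also stores dual vectors $s_0,s_1,\dots,s_J$. Initially all counters and vectors are zero. The current point is $x=\pi(s_0)$.

The counters determine weights for the vectors:
$$a_j=4^{-j}T_j,\qquad c_j=(a_j-\nu)_+\quad(j\ge1),\qquad c_0=2-\sum_{j\ge1}c_j. \tag{6}$$
Here $\nu\ge0$ is the least number for which $\sum_{j\ge1}c_j\le1$. Thus $c_0\ge1$, and $(c_1,\dots,c_J)$ is the Euclidean projection of $a$ onto $\Sigma=\{c\ge0:\sum_{j\ge1}c_j\le1\}$.

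**Operations.** The state changes in two ways.

*A step with parameters $(l,y,\eta)$.* Request $\zeta=\nabla_xg_l(y,\xi)$. Put $v=\eta\zeta$ if $\|\zeta\|_*\le R/\delta_l$, and $v=0$ otherwise; the numbers $\delta_l$ are specified below. Replace $s_0$ by $s_0-v/c_0$.

*A tick of clock $j$.* This is admissible when $\|\pi(s_0)-\pi(s_j)\|>\rho_j$. Increase $T_j$ by one, and let $c'$ be the new weights (6). Put
$$\omega_0=c_0,\qquad\omega_j=c_j,\qquad\omega_i=c_i-c_i'\quad(i\ne0,j).$$
Replace both $s_0$ and $s_j$ by $\bar s=\sum_i\omega_is_i\big/\sum_i\omega_i$.

A tick cannot decrease $\nu$, so all $\omega_i\ge0$. Also $\sum_i\omega_i=c_0'+c_j'$. Without ticks, this is mirror descent in dual averaging form [6], with truncated subgradients as in [7].

Call the state *settled* if no tick is admissible. The vector $s_j$ changes only when clock $j$ ticks. Hence:

(S) The current points of two settled states with no tick of clock $j$ between them are at distance at most $2\rho_j$.

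Let $(l(k),y^k,\eta_k)$ be the parameters of step $k$, let $v^k$ be its vector, and let $x^k$ be the current point just before it. We track the quantities
$$G=\max_j\rho_j^2T_j,\qquad W=\sum_k\eta_k\delta_{l(k)}+\frac G5.$$

**The method.** Put $\delta_l=\varepsilon_l/32$ and $h_l=\delta_l/\beta_l$. For $l\ge1$, let $j(l)$ be the least $j$ with $\rho_j\le\varepsilon_l/8$, and let $J=\max_lj(l)$.

> **Method A.** Repeat while $W\le13R^2$. If some tick is admissible, perform one. Otherwise:
>
> 1. Store $\hat g_l=g_l(x)$ for each $l\ge1$ that has not yet been evaluated, or whose clock $j(l)$ has ticked since its last evaluation.
> 2. If $\hat g_l>\frac34\varepsilon_l$ for some $l\ge1$, make the step $(l,x,h_l)$ for one such $l$. If there is no such $l$, make the step $(0,x,h_0)$.

Let $N_l$ be the number of subgradients of $g_l$ requested, and $N_l'$ the number of its values. Let $I=\{k:l(k)=0\}$. The output is
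$$\bar x=\frac1{N_0}\sum_{k\in I}x^k,$$
or $x^1$ if $N_0=0$.

**Theorem 1.** *Let (5) hold, and let $C=2\cdot10^4$. On every run, Method A stops, and*
$$\sum_{l=0}^m\frac{N_l}{\beta_lK_l}\le C,\qquad N_l'\le CK_l,\quad l=1,\dots,m. \tag{7}$$
*With probability at least $1-\sigma$, we have $N_0\ge1$ and the inequalities (2) hold.*

The proof uses two lemmas. The first is deterministic and contains the main idea: frequent ticks of any one clock force the regret down.

**Lemma 1.** *After any finite sequence of steps and admissible ticks, for all $u\in Q$,*
$$\sum_k\langle v^k,x^k-u\rangle\le3R^2+\frac12\sum_k\|v^k\|_*^2-\frac G5.$$

**Proof.** Put $S=\sum_{i=0}^Jc_is_i$ and $P=\sum_{i=0}^Jc_id^*(s_i)$. Both are initially zero. Ticks preserve $S$, so $S=-\sum_kv^k$. The weights sum to 2, so
$$P\ge\langle S,u\rangle-2R^2. \tag{8}$$
By (4) and $c_0\ge1$, step $k$ increases $P$ by at most $-\langle v^k,x^k\rangle+\frac12\|v^k\|_*^2$.

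Consider a tick of clock $j$. Apply (3) to each $s_i$ at the point $\pi(\bar s)$, and sum with weights $\omega_i$. This shows that $P$ decreases by
$$\sum_i\omega_i\big(d^*(s_i)-d^*(\bar s)\big)\ge\frac12\sum_i\omega_i\|\pi(s_i)-\pi(\bar s)\|^2\ge\frac{c_j}4\|\pi(s_0)-\pi(s_j)\|^2\ge\frac{R^2}4\,4^{-j}c_j.$$
In the second inequality we kept the terms $i=0,j$ and used $c_0\ge c_j$. Here $c_j$ is the weight before the tick.

To sum these decreases, define
$$\Psi(a)=\max_{c\in\Sigma}\{\langle a,c\rangle-\tfrac12\|c\|_2^2\}.$$
Its maximizer is given by (6). We have $\Psi(0)=0$ and $\Psi(a)\ge\max_ja_j-\frac12$. By the Euclidean case of (4), a tick of clock $j$ increases $\Psi$ by at most $4^{-j}c_j+\frac1216^{-j}$. For the final vector $a$, therefore,
$$\max_ja_j-\frac12\le\sum_{\text{ticks}}4^{-j}c_j+\frac12\sum_j4^{-j}a_j\le\sum_{\text{ticks}}4^{-j}c_j+\frac16\max_ja_j.$$
Since $R^2\max_ja_j=G$, the ticks together decrease $P$ by at least $\frac5{24}G-\frac18R^2$. Combining this with the bound for steps and with (8) proves the lemma. □

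The second lemma accounts for the noise. It uses the auxiliary sequence of [8].

**Lemma 2.** *Let $\beta\ge1$ and $0<\delta_l\le R$. Suppose each operation is chosen from the past, possibly at random. Suppose also that $0\le\eta_k\le\delta_{l(k)}/\beta$; for exact subgradients, $0\le\eta_k\le\delta_{l(k)}$ suffices. Then, with probability at least $1-e^{-\beta}$, at all times and for all $u\in Q$,*
$$\sum_k\eta_k\Big(\langle\nabla g_{l(k)}(y^k),x^k-u\rangle-16\delta_{l(k)}\Big)\le13R^2-W. \tag{9}$$

**Proof.** Put $e^k=\eta_k\nabla g_{l(k)}(y^k)-v^k$ and $\tilde x^k=\pi(-\sum_{i<k}e^i)$. Summing (4) gives
$$\sum_k\langle e^k,\tilde x^k-u\rangle\le R^2+\frac12\sum_k\|e^k\|_*^2.$$
Together with Lemma 1, this yields
$$\sum_k\eta_k\langle\nabla g_{l(k)}(y^k),x^k-u\rangle\le4R^2-\frac G5+\sum_kY_k, \tag{10}$$
where $Y_k=\frac12\|v^k\|_*^2+\frac12\|e^k\|_*^2+\langle e^k,x^k-\tilde x^k\rangle$ does not depend on $u$.

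Fix a step, drop its index, and condition on everything before its subgradient is drawn. If the subgradient is exact, then $e=0$ and $Y\le\eta\delta/2$. Otherwise, (5) and the truncation give
$$\|v\|_*\le\frac R\beta,\quad\|e\|_*\le\frac{2R}\beta,\quad E\|v\|_*^2\le\eta^2,\quad E\|e\|_*^2\le4\eta^2,\quad\|Ee\|_*\le\frac{\eta\delta}R.$$
It follows that $EY\le6\eta\delta$ and $|Y|\le\frac R2\|v\|_*+4R\|e\|_*$. The latter implies $|Y|\le9R^2/\beta$ and $EY^2\le81R^2\eta^2$.

Take $\theta=\beta/(9R^2)$. Since $\exp t\le1+t+t^2$ for $|t|\le1$,
$$E\exp(\theta Y)\le\exp(\theta EY+\theta^2EY^2)\le\exp(15\theta\eta\delta).$$
Thus $\exp\big(\theta\sum_k(Y_k-15\eta_k\delta_{l(k)})\big)$ is a nonnegative supermartingale starting at 1. By the maximal inequality, it never exceeds $e^\beta$, with probability at least $1-e^{-\beta}$. On this event $\sum_kY_k\le9R^2+15\sum_k\eta_k\delta_{l(k)}$, and (10) gives (9). □

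**Proof of Theorem 1.** One operation increases $W$ by less than $R^2$, so $W\le14R^2$ throughout. Consequently
$$\sum_l\frac{N_l\varepsilon_l^2}{1024\,\beta_l}\le14R^2,\qquad T_j\le\frac{70R^2}{\rho_j^2}.$$
So the method stops, and the first inequality in (7) holds. Since $\rho_{j(l)}>\varepsilon_l/16$,
$$N_l'\le1+T_{j(l)}\le1+17920K_l\le CK_l.$$

By (S), at every step $|\hat g_l-g_l(x^k)|\le\varepsilon_l/4$ for all $l\ge1$. For $k\in I$ this gives $g_l(x^k)\le\varepsilon_l$ for all $l\ge1$. For $k\notin I$ it gives $g_{l(k)}(x^k)>\varepsilon_{l(k)}/2=16\delta_{l(k)}$.

Apply Lemma 2 with $\beta=\ln(1/\sigma)$. At termination the right side of (9) is negative. By convexity, for all $u\in Q$,
$$h_0\sum_{k\in I}\big(f(x^k)-f(u)\big)-\sum_{l=1}^mh_lN_l\,g_l(u)<\frac{\varepsilon_0}2h_0N_0. \tag{11}$$
Take $u=x_*$. If $N_0=0$, the left side is nonnegative and the right side is zero, which is impossible. Hence $N_0\ge1$, and (11) gives $f(\bar x)-f_*\le\varepsilon_0$. Finally, $g_l(\bar x)\le\varepsilon_l$ by convexity. □

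## 3. Primal-duality of the method

For $\lambda\in\mathbb R^m_+$ define the dual function and the duality gap by
$$\varphi(\lambda)=\min_{u\in Q}\Big\{f(u)+\sum_{l=1}^m\lambda_lg_l(u)\Big\},\qquad\Delta(x,\lambda)=f(x)-\varphi(\lambda).$$
Since $\varphi(\lambda)\le f_*$, the gap bounds $f(x)-f_*$ from above. We assume neither Slater's condition nor the existence of a dual solution.

As in [3], the multipliers are obtained by counting steps:
$$\bar\lambda_l=\frac{h_lN_l}{h_0N_0}.$$
For the functions before normalization, $\bar\lambda_l$ is multiplied by $M_0/M_l$.

**Theorem 2.** *Let (5) hold. Using only the calls counted in (7), Method A produces, with probability at least $1-\sigma$, a pair satisfying*
$$\Delta(\bar x,\bar\lambda)\le\varepsilon_0,\qquad g_l(\bar x)\le\varepsilon_l,\quad l=1,\dots,m. \tag{12}$$

**Proof.** Inequality (11) holds for all $u\in Q$ on a single event of probability at least $1-\sigma$. Divide it by $h_0N_0$ and use convexity of $f$ to obtain
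$$f(\bar x)\le f(u)+\sum_{l=1}^m\bar\lambda_lg_l(u)+\frac{\varepsilon_0}2.$$
Minimize over $u$. The constraints were checked in Theorem 1. □

## 4. Optimality of the estimates

By Theorem 1, function $l$ is queried $O(\beta_lK_l)$ times in total. This cannot be improved, even if all the other functions may be queried for free.

**Theorem 3.** *Let $Q$ be the Euclidean ball of radius $R$ centred at zero. Fix $l\in\{0,\dots,m\}$ with $K_l\ge32$. Suppose a randomized method achieves (2) with probability at least $1-\sigma$ on all problems (1), in all dimensions. Suppose it requests at most $N_l$ subgradients and $N_l'$ values of $g_l$, where these bounds do not depend on the dimension.*

*(a) Even if the subgradients are exact, $N_l+N_l'\ge K_l/20$.*

*(b) If the method works for every oracle of $g_l$ satisfying (5), then $N_l\ge\frac1{64}K_l\ln(1/\sigma)$.*

**Proof.** Both constructions are of a standard kind; see [1] and, for the sign-guessing argument, [9]. Scale so that $R=M_l=1$, and write $\varepsilon=\varepsilon_l$. Let all functions other than $g_l$ be zero. In both constructions $\min_Qg_l\le0$. So the problem is feasible, and (2) requires $g_l(\bar x)\le\varepsilon$, whether $l=0$ or not.

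(a) Let $n=\lfloor K_l/4\rfloor$ and
$$g_l(x)=\max_{i\le n}(2\varepsilon-z_ix_i),$$
where the $z_i$ are independent uniform signs. The point $2\varepsilon z$ lies in $Q$ and has value zero. Success requires $z_i\bar x_i>0$ for all $i$.

To answer a query $x$, inspect the signs in order of decreasing $|x_i|$, stopping at the first $i$ with $z_ix_i\le0$. This index attains the maximum and determines the answer. If there is no such index, all signs are inspected.

Each sign inspected for the first time stops the inspection with probability at least $1/2$. So a query uncovers at most two new signs in expectation. Count the output as one more query. On success all $n$ signs are uncovered, whence $\frac34n\le2(N_l+N_l'+1)$. Since $n\ge8$ and $n\ge K_l/5$, we get $N_l+N_l'\ge n/4\ge K_l/20$.

(b) Let $g_l(x)=4\varepsilon(1-\langle z,x\rangle)$, with $z$ uniform on the unit sphere. Put $p=16\varepsilon^2\le1/2$. The oracle returns $-4\varepsilon z/p$ with probability $p$, and zero otherwise. It satisfies (5).

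With probability $(1-p)^{N_l}\ge e^{-2pN_l}$, independently of $z$, the first $N_l$ subgradients are zero. On this event the method learns only $N_l'$ adaptively chosen linear measurements of $z$. Count $\langle z,\bar x\rangle$ as one more, and orthonormalize the measurement directions in order. By rotation invariance, the resulting measurements are distributed as coordinates of $z$. Thus, conditionally on the event, $E\langle z,\bar x\rangle^2\le(N_l'+1)/n$.

Success requires $\langle z,\bar x\rangle\ge3/4$, which for large $n$ has conditional probability at most $1/2$. Hence $\sigma\ge\frac12e^{-2pN_l}$. Since $\sigma\le1/4$, the claim follows. □

## 5. Problems with a huge number of constraints

The bounds of Theorem 3 are attained on different problems for different $l$. For large $m$, the total number of evaluations can therefore be much smaller than $\sum_lK_l$. For a maximum of $m$ functions with one common $K$, it is known that $mK^{1/3}+K$ calls suffice up to logarithms [10, 11]. We now show that this saving is compatible with separate complexities.

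We borrow sampling from outdated exponential weights from [10, 11]. As in [12], we query a combination of a frozen average and the current point. An exponential penalty on the accumulated violation was used in [13].

First evaluate every constraint at $x^1$, and discard those with $g_l(x^1)<-\sqrt2R$. They hold throughout $Q$ and receive zero multipliers. The remaining ones satisfy $|g_l|\le3R$ on $Q$, where the upper bound uses feasibility. Put
$$\beta=\ln(3/\sigma),\qquad\delta_l=\varepsilon_l/48,\qquad h_l=\delta_l/\beta,$$
$$L=\big\lceil\log_2(1250\sqrt{K_0})\big\rceil,\qquad\Lambda=\ln\big(5000\,mL\sqrt{K_0}\big),\qquad B_l=\big\lceil(\Lambda^2K_l/L)^{1/3}\big\rceil.$$
For $l\ge1$, let $j(l)$ be the least $j\ge1$ with $\rho_j\le B_l\varepsilon_l/(24\Lambda)$. Again $J=\max_lj(l)$.

Iteration $k$ now has a *duration* $\tau_k$. Time is divided into epochs $i=0,1,\dots$ of length $2^iR$. We maintain the sums $(X,A)=\sum_k\tau_k(x^k,1)$ over the current epoch, and the total duration $\bar A$ over all epochs. In epoch $i$ define, for $l\ge1$,
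$$\mu_l=\frac{2^iR\,\varepsilon_l}{6\Lambda},\qquad q_l(X,A)=A\Big(g_l(X/A)-\frac{\varepsilon_l}2\Big),\qquad\Phi_l=\frac{R^2}{mL}\exp\frac{q_l}{\mu_l},$$
with $A\,g_l(X/A)=0$ when $A=0$. The functions $q_l$ and $\Phi_l$ are convex on the cone $\{A\ge0,\ X\in AQ\}$.

Constraint $l$ divides the epoch into $B_l$ blocks of length $b_l=2^iR/B_l$. Let $(X_l,A_l)$ be the value of $(X,A)$ at the start of its current block. Define
$$y_l(x)=\frac{X_l+b_lx}{A_l+b_l},\qquad w_l(x)=\frac{\Phi_l(X_l+b_lx,\,A_l+b_l)}{\mu_l}.$$
Computing $w_l(x)$ takes one value of $g_l$. For the objective put $y_0(x)=x$ and $w_0=\hat w_0=1$.

> **Method B.** Repeat while $W+\delta_0\bar A\le25R^2$. If some tick is admissible, perform one. Otherwise perform the following iteration at the current point $x$:
>
> 1. Store $\hat w_l=2w_l(x)$ for each $l\ge1$ that has started a new block, or whose clock $j(l)$ has ticked, since $\hat w_l$ was last stored.
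> 2. Take the largest $\tau$ such that $\tau\sum_{l\ge0}\hat w_l/h_l\le1$ and $A+\tau$ does not pass the end of any current block or of the epoch. Add $\tau(x,1)$ to $(X,A)$, and $\tau$ to $\bar A$.
> 3. Select $l\ge0$ with probability $\tau\hat w_l/h_l$ and make the step $\big(l,\ y_l(x),\ h_lw_l(x)/\hat w_l\big)$. With the remaining probability, make no step.

Blocks and epochs are advanced after item 3. We index by iterations, putting $\eta_k=0$ and $l(k)=0$ when no step is made. The output is
$$\bar x=\frac1{\bar A}\sum_k\tau_kx^k,\qquad\bar\lambda_l=\frac1{\bar A}\sum_{k:\,l(k)=l}\eta_k.$$

**Theorem 4.** *Let (5) hold. There is an absolute constant $C'$ such that, on every run, Method B stops and*
$$\sum_{l=0}^m\frac{N_l}{K_l}\le C'\ln\frac1\sigma,\qquad N_l'\le N_l+C'K_l^{1/3}\big(\ln(2K_0)\ln(2mK_0)\big)^{2/3},\quad l\ge1. \tag{13}$$
*With probability at least $1-\sigma$, its output satisfies (12).*

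**Proof.** *Number of calls.* The function $\ln w_l$ is Lipschitz with constant $b_l/\mu_l=6\Lambda/(B_l\varepsilon_l)$. By (S), at each iteration it differs by at most $1/2$ from its value when $\hat w_l$ was stored. Thus $\hat w_l/4\le w_l(x)\le\hat w_l$, and every step on $g_l$ has $h_l/4\le\eta\le h_l$.

Throughout the run $W+\delta_0\bar A\le26R^2$. This gives the first bound in (13), and also
$$T_j\le130R^2/\rho_j^2,\qquad\bar A\le1248\sqrt{K_0}\,R<(2^L-1)R.$$
So at most $L$ epochs are started. Each iteration makes a step or finishes a block or an epoch, so the method stops.

By the choice of $j(l)$ and $B_l$,
$$T_{j(l)}=O(1+\Lambda^2K_l/B_l^2)=O(LB_l).$$
Therefore $N_l'\le1+N_l+LB_l+T_{j(l)}=N_l+O(LB_l)$. Since $\Lambda^2\ge L$, we have $LB_l\le2(L\Lambda)^{2/3}K_l^{1/3}$. This proves the second bound in (13).

*Growth of the penalty.* Write $w_l^k=w_l(x^k)$ and $y_l^k=y_l(x^k)$. For $l\ge1$ put
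$$D_l^k=\frac{(A_l+b_l)\,g_l(y_l^k)-A_l\,g_l(X_l/A_l)}{b_l}.$$
Lipschitz continuity gives $|D_l^k-g_l(y_l^k)|\le3R$, so $|D_l^k|\le6R$. Apply the subgradient inequality at $y_l^k$ to the points $X_l/A_l$ and $u$, and add with weights $A_l$ and $b_l$. This gives
$$D_l^k-g_l(u)\le\langle\nabla g_l(y_l^k),x^k-u\rangle,\qquad u\in Q. \tag{14}$$

Within a block, $(X,A)$ is a convex combination of the points $(X_l+b_lx^k,A_l+b_l)$, with weights $\tau_k/b_l$, and of $(X_l,A_l)$, with the remaining weight. By convexity of $\Phi_l$ and the inequality $e^s-e^t\le e^s(s-t)$, the increase of $\Phi_l$ over the block, complete or not, is at most
$$\sum_k\tau_kw_l^k\big(D_l^k-\varepsilon_l/2\big).$$

Let $\Phi$ be the sum, over all constraints and all epochs, of the last value of $\Phi_l$ in the epoch. The corresponding initial values sum to at most $R^2$. Hence
$$\Phi\le R^2+\sum_k\tau_k\sum_{l\ge1}w_l^k\big(D_l^k-24\delta_l\big). \tag{15}$$

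*Sampling error.* Fix $t\in[\min_Qf,\max_Qf]$. Put $D_0^k=f(x^k)-t$ and
$$Z_k=\eta_k\big(D_{l(k)}^k-16\delta_{l(k)}\big).$$
Then $|Z_k|\le7R\eta_k\le7R^2/\beta$. Conditionally on everything before the selection in item 3,
$$EZ_k=\tau_k\sum_{l\ge0}w_l^k(D_l^k-16\delta_l),\qquad EZ_k^2\le\frac{49R^2}\beta\,\tau_k\sum_{l\ge0}w_l^k\delta_l.$$
Apply the supermartingale argument of Lemma 2 to $-Z_k$, with $\theta=\beta/(7R^2)$. With probability at least $1-e^{-\beta}$,
$$\sum_k\tau_k\sum_{l\ge0}w_l^k\big(D_l^k-23\delta_l\big)\le\sum_kZ_k+7R^2. \tag{16}$$
Both sides are affine in $t$. So if (16) holds at the two endpoints, it holds for all $t$ in the interval. Thus, with probability at least $1-3e^{-\beta}=1-\sigma$, both (9) and (16) with $t=f(u)$ hold for all $u\in Q$. We work on this event.

*Accuracy.* By (9), (14) and convexity of $f$,
$$\sum_kZ_k\le\bar A\sum_{l\ge1}\bar\lambda_lg_l(u)+13R^2-W.$$
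Combine this with (15), (16) and the stopping rule:
$$\bar A\Big(f(\bar x)-f(u)-\sum_{l\ge1}\bar\lambda_lg_l(u)-\frac{\varepsilon_0}2\Big)+\Phi\le21R^2-W-\delta_0\bar A<-4R^2. \tag{17}$$
Since $\Phi\ge0$, this gives $\Delta(\bar x,\bar\lambda)\le\varepsilon_0$.

Now take $u=x_*$ in (17). The expression in parentheses is at least $-4R$, so $\Phi+4R^2<4R\bar A$. This has two consequences.

First, $\bar A>R$, so epoch 0 was completed. The full lengths of all started epochs therefore sum to at most $3\bar A$.

Second, $\Phi\le5000\sqrt{K_0}\,R^2$. So the last value of $q_l$ in epoch $i$ is at most $\mu_l\Lambda=2^iR\,\varepsilon_l/6$.

Summing over the epochs and using convexity of $g_l$, we obtain
$$\bar A\big(g_l(\bar x)-\varepsilon_l/2\big)\le3\bar A\cdot\varepsilon_l/6.$$
Hence $g_l(\bar x)\le\varepsilon_l$. □

## 6. Concluding remarks

Remarks 1–3 relate the results to earlier work, and Remark 4 concerns implementation.

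**Remark 1.** When all $K_l$ are equal, Theorems 1 and 2 give the large deviation bound and the duality gap bound of [3], with a considerably larger absolute constant. Even in this case they give more:

- the number of constraint evaluations loses the factor $\ln(1/\sigma)$;
- second moments replace almost sure bounds;
- $\max_Qd$ replaces the Bregman diameter, which is infinite for the entropy on the simplex;
- the gap bound holds for stochastic subgradients, without the geometric constant of the dual space that appears in [5].

The last three improvements rest on known techniques [6–8]. A stopping rule that adds up the step sizes is used in [4]. The main new point is the bound $N_l'\le CK_l$, which comes from Lemma 1. In [3–5] the number of evaluations equals the number of iterations, whose bound is governed by $\max_iK_i$. The gain for constraint $l$ is thus the factor $\max_iK_i/K_l$, which can be arbitrarily large.

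**Remark 2.** Oracle complexities have been separated for sums of a smooth and a nonsmooth function [14], and for projections and subgradients [15]. In those results both counts grow with the accuracy of the objective. To our knowledge, Theorem 1 is the first result for nonsmooth stochastic problems with functional constraints in which every function attains its own optimal count.

That a move of length $\rho$ can be charged $\rho^2$ in a potential is familiar from ball-constrained proximal methods; see [12], which also keeps reference points at several scales in a data structure. Lemma 1 makes this charge for all dyadic radii at once, with no loss in the number of scales and no assumption on $d$ beyond strong convexity.

**Remark 3.** Sampling constraints or components to save evaluations is studied in [10–12, 16, 17]. The result closest to Theorem 4 is [11, Theorem 4]. It minimizes a maximum of $m$ functions, in the Euclidean norm and with exact subgradients and a common $K$, using
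$$O\big((mK^{1/3}\ln^{2/3}m+K)\ln^2K\big)$$
evaluations in expectation. For that problem $\Omega(mK^{1/3})$ calls are necessary [10].

The contribution of Theorem 4 is that each constraint pays for its own $K_l$. If a call to $g_l$ costs $p_l$, then by (13) the total cost is
$$O\Big(\ln\frac1\sigma\cdot\max_{l\ge0}p_lK_l+\ln^{4/3}(2mK_0)\sum_{l\ge1}p_lK_l^{1/3}\Big).$$
We do not claim that the logarithms in the second term are necessary.

**Remark 4.** All estimates above count oracle calls. Method A also stores $O(\ln(2\max_lK_l))$ vectors and computes $\pi$ once per operation. By the proof of Theorem 1 there are $O(\max_l\beta_lK_l)$ operations, the same order as the number of iterations in [3].

If $Q$ is closed but unbounded and a bound $d(x_*)\le R^2$ is known, the theorems apply on $\{x\in Q:d(x)\le R^2\}$. The dual function is then taken over this set.

**Example 1.** Unequal $K_l$ arise even at equal accuracies. Let $f$ be differentiable, and let $f$ and a single constraint $g$ be $M$-Lipschitz in the Euclidean norm. Suppose $g$ has an exact but expensive oracle, as when it is the largest eigenvalue of an affine matrix function. Estimate $\nabla f$ by $n\,\partial_if(x)\,e_i$, with $i$ uniform on $\{1,\dots,n\}$.

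For a common accuracy $\varepsilon$ and $K=(MR/\varepsilon)^2$, we have $K_0=nK$ and $K_1=K$. The estimate of [3] calls for of order $nK$ evaluations of $g$, even for convergence in expectation. Method A uses $O(nK\ln(1/\sigma))$ partial derivatives of $f$ and only $O(K)$ calls to $g$. ∎

**Example 2.** Let the objective and one constraint have $K_0=K_1=K^3$, and let the other constraints have $K_l=K$. Imposing a common accuracy leads to $mK^3$ evaluations for the switching methods [3–5]. The estimate of [11] then gives $mK+K^3$, up to logarithms. Theorem 4 gives $mK^{1/3}+K^3$, up to logarithms. ∎
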